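# The Cost of Avoiding Genetic Drift on Linear Functions: Tight Exponents for Order-Preserving Univariate EDAs

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimation of distribution algorithms (EDAs) are usually protected from genetic drift by making their updates small. Doerr and Zheng determined how small the updates must be for the cGA, the UMDA, and PBIL. On linear functions of $D$ bits, this protection costs a nearly quadratic number of fitness evaluations in the worst case. We determine how much a better update rule can save.

We consider all EDAs that update each frequency by one fixed rule, symmetric in zeros and ones, which sees only this frequency and the corresponding bits of the ranked sample. We call such an EDA order-preserving if it satisfies the domination lemma of Doerr and Zheng. We ask for a budget of $T$ iterations within which every linear function is optimized with probability $0.9$, while a neutral frequency needs an expected time of at least $100T$ to leave $(\frac14,\frac34)$.

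For order-preserving EDAs with $2\le\lambda\le D^2$ samples per iteration, we prove that the smallest such budget is $D+(D/\lambda)^{3/2}$, up to polylogarithmic factors. In particular, each of them needs $\Omega(D^{4/3}/\log^3D)$ evaluations. A new rule achieves $O(D^{4/3}\log^3D)$, although its neutral frequencies are still martingales. If order preservation is dropped, $O(D\log^2D)$ evaluations suffice.

## 1 Introduction

A univariate estimation of distribution algorithm (EDA) for a function $f:\{0,1\}^D\to\mathbb R$ keeps one sampling frequency per bit position. It repeatedly draws $\lambda$ individuals from these frequencies, ranks them, and adjusts the frequencies. Standard examples are the compact genetic algorithm (cGA), population-based incremental learning (PBIL), and its special case, the univariate marginal distribution algorithm (UMDA).

Since the update is computed from a random sample, a frequency also moves when its bit has no influence on the fitness. Doerr and Zheng [DZ20] gave sharp estimates for this *genetic drift*. A neutral frequency leaves the middle range after $\Theta(K^2)$ expected iterations of the cGA with step size $1/K$. For PBIL with selection size $\mu$ and learning rate $\rho$, the time is $\Theta(\mu/\rho^2)$. Their domination lemma shows that a bit which weakly prefers a one does at least as well as a neutral bit with the same or a smaller frequency. They recommend parameters for which the drift time exceeds the computational budget.

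For these algorithms, the drift time grows only quadratically with the inverse step size, so the recommendation makes them slow. We ask how far this trade-off can be improved by any update rule that still satisfies the domination lemma. We measure the answer on linear functions.

**Previous works** mostly treat particular rules. Sudholt and Witt [SW19] showed that the cGA optimizes OneMax in $O(D\log D)$ evaluations when its steps are small enough to prevent genetic drift. Droste [Dro06] and Witt [Wit18] showed that the linear function BinVal is much harder for the cGA, because its bits are learned one after the other. Florescu, Kaufmann, Lengler, and Schaller [FKLS24] proved that the cGA needs $\Omega(D^2)$ evaluations on a dynamic version of BinVal when it avoids genetic drift. Doerr and Dufay [DD22] extended the drift estimates of [DZ20] to general linear update rules, for which the quadratic relation persists.

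Friedrich, Kötzing, and Krejca [FKK16] call an EDA *balanced* if its neutral frequencies are martingales. Under an assumption on the variance, they showed that such an EDA cannot keep these frequencies near $\frac12$ in the limit, and they proposed the unbalanced scGA. Doerr and Krejca [DK20] proved a lower bound for the scGA on OneMax that is exponential in the smaller of $D$ and its inverse step size. They introduced the sig-cGA, which stores a history for each position and solves OneMax, LeadingOnes, and BinVal in $O(D\log D)$ evaluations. We know of no earlier lower bound on the cost of avoiding genetic drift that covers nonlinear update rules in comparable generality.

**Our results:** We study *local* EDAs, whose rule is time-independent, symmetric in the two bit values, and sees only the frequency and the ranked bits of one position. A local EDA is *order-preserving* if it satisfies the domination lemma. It is *safe with budget $T$* if it optimizes each linear function within $T$ iterations with probability at least $0.9$ and its expected drift time is at least $100T$.

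For $2\le\lambda\le D^2$, the smallest budget of a safe order-preserving EDA lies between
$$\Omega\left(\frac{D}{\log^2D}+\frac{(D/\lambda)^{3/2}}{\log^{7/2}D}\right)\qquad\text{and}\qquad O\left(D+(D/\lambda)^{3/2}\log^{9/2}D\right).$$
The lower bound allows arbitrary step sizes, randomized rules, and unbalanced rules. The upper bound is attained by a balanced rule. The table gives the resulting numbers $\lambda T$ of evaluations, where $\tilde\Theta$ hides polylogarithmic factors.

| Class of safe EDAs | Least number of evaluations | Reference |
|---|---|---|
| cGA, UMDA, PBIL | $\Omega(D^2/\log^4D)$ | Corollary 6 |
| Order-preserving, $\lambda=2$ | $\tilde\Theta(D^{3/2})$ | Theorems 5 and 11 |
| Order-preserving, any $\lambda$ | $\Omega(D^{4/3}/\log^3D)$ and $O(D^{4/3}\log^3D)$ | Theorems 5 and 11 |
| Local, $\lambda=2$ | $O(D\log^2D)$ | Theorem 12 |

The main tool is Lemma 2. It assigns to each order-preserving rule a length $L$ of the way from $\frac12$ to $\frac34$. Fitness signals much weaker than $1/L$ are unlikely to carry a frequency along this way, and signals of constant strength need about $L$ iterations to do so. OneMax forces $L$ to be large. A second linear function then makes the algorithm pay $L$ many times in a row.

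Sections 2 and 3 introduce the model and the notation. The lower bounds are in Section 4 and the matching algorithm is in Section 5. Section 6 treats rules that are not order-preserving, and Section 7 discusses the consequences and the limits of the results.

## 2 Local and Order-Preserving EDAs

We use the $n$-Bernoulli-$\lambda$-EDA framework of [FKK16], restricted to local rank-based updates and extended by random choices in the update. A *local EDA* consists of a sample size $\lambda\ge2$, a countable set $\mathcal P\subseteq[0,1]$ of admissible frequencies, and a randomized rule $\varphi:\mathcal P\times\{0,1\}^\lambda\to\mathcal P$. The set $\mathcal P$ contains $\frac12$ and is closed under $p\mapsto1-p$. All of these may depend on $D$.

The algorithm starts with $p^0=(\frac12,\dots,\frac12)$. Iteration $t=1,2,\dots$ has three steps.

1. Sample $X_1,\dots,X_\lambda\in\{0,1\}^D$ with independent bits and $\Pr[X_{i,j}=1]=p_j^{t-1}$.
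2. Sort the individuals by decreasing fitness, breaking ties uniformly at random. Let $c_j\in\{0,1\}^\lambda$ list their $j$-th bits in this order.
3. Set $p_j^t=\varphi(p_j^{t-1},c_j)$ for each $j$, with fresh randomness in each call.

As part of the definition, the rule is symmetric: $\varphi(1-p,\bar c)$ is distributed as $1-\varphi(p,c)$, where $\bar c$ is the complement of $c$.

A position is *neutral* if its value never affects the fitness. It *weakly prefers a one* if changing it from zero to one never decreases the fitness. For a neutral position with frequency $p$, the entries of $c_j$ are independent Bernoulli variables with mean $p$. Its frequency is therefore a Markov chain, the *neutral chain*, whose kernel we denote by $P$. Let $T_0$ be the first time at which this chain, started in $\frac12$, is outside $(\frac14,\frac34)$.

A local EDA is *order-preserving* if the following holds for every fitness function and every current frequency vector $u\in\mathcal P^D$.

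> If position $j$ weakly prefers a one, then its next frequency stochastically dominates $P(q,\cdot)$ for every $q\in\mathcal P$ with $q\le u_j$.

This is the one-step form of [DZ20, Lemma 7]. By that lemma, PBIL, the UMDA, and the cGA with frequencies on a grid of width $1/K$ are order-preserving. Capping the frequencies at symmetric margins preserves the property.

A function is *linear* if $f(X)=\sum_jw_jX_j$ with real weights $w_j$. For a positive integer $T$, a local EDA is *safe with budget $T$* if

* **(S1)** for each linear function, it samples a maximum within $T$ iterations with probability at least $0.9$, and
* **(S2)** $E[T_0]\ge100T$.

Condition (S2) asks for less than the parameter choice in [DZ20, Section 7], which gives $E[T_0]=\Omega(T\log D)$.

## 3 Notation and Basic Properties of the Neutral Chain

We always assume that $D$ is sufficiently large. We write $z_+=\max\{z,0\}$, and $E_p$ denotes the expectation over a successor $p'\sim P(p,\cdot)$.

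Consider an order-preserving EDA. Applying the definition to a neutral position shows that $P$ is *monotone*, that is, $P(p,\cdot)$ dominates $P(q,\cdot)$ whenever $p\ge q$. Using a monotone coupling in each step, we can also keep the frequency of a position that weakly prefers a one at or above a neutral chain at all times simultaneously. This remains true when the fitness function of each iteration is chosen on the basis of the past.

The *reflected chain* lives on $\mathcal P\cap[\frac12,1]$ and moves from $p$ to $\max\{\frac12,p'\}$. Its kernel is monotone as well. Let $\tau$ be the first time it is in $[\frac34,1]$.

**Lemma 1.** *For an order-preserving EDA satisfying (S2), the following hold.*

*(a) The reflected chain started in $\frac12$ satisfies $\Pr[\tau\le t]\le t/(100T)$ for all integers $t\ge0$.*

*(b) A neutral frequency reaches $[\frac34,1]$ within $T$ iterations with probability at most $0.01$. The frequency of a position that weakly prefers a one in each iteration reaches $[0,\frac14]$ within $T$ iterations with probability at most $0.01$.*

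*Proof.* Let $(p_t)$ be the neutral chain. By symmetry, $\max\{p_t,1-p_t\}$ is a Markov chain that moves from $p$ to $\max\{p',1-p'\}\ge\max\{\frac12,p'\}$. It can thus be coupled to stay at or above the reflected chain. Hence $E[\tau]\ge E[T_0]\ge100T$.

Let $\pi=\Pr[\tau\le t]>0$. By monotonicity, the reflected chain reaches $[\frac34,1]$ within $t$ steps with probability at least $\pi$ from every state. Thus $E[\tau]\le t/\pi$, which gives (a).

The neutral chain can be kept at or below the reflected chain, which gives the first claim of (b). The second follows by symmetry and the coupling described above. ∎

We measure a fitness signal by how much it can distort the neutral kernel. A distribution $Q$ on $\mathcal P$ is *$\eta$-close* to $P(p,\cdot)$ if every bounded $h:\mathcal P\to\mathbb R$ satisfies
$$\bigl|E_Q[h]-E_p[h(p')]\bigr|\le\eta\,E_p|h(p')|+D^{-3}\sup|h|.\tag{1}$$

Let $(Y_t)$ be an adapted process with values in $\mathcal P$, and let $\sigma\le\zeta\le T$ be stopping times. The process has *signal at most $\eta$* if, whenever $\sigma\le t<\zeta$, the conditional law of $Y_{t+1}$ given the past is $\eta$-close to $P(Y_t,\cdot)$. It *climbs* if $Y_\sigma\le\frac12$ and $Y_t\ge\frac34$ for some $t$ with $\sigma\le t\le\zeta$.

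## 4 Lower Bounds on the Budget

In Lemmas 2 to 4, we fix an order-preserving EDA with $\lambda\le D^2$ that is safe with a budget $T\le D^2$.

The first lemma constructs the length $L$. Its proof imitates the passage to the natural scale of a one-dimensional diffusion. It also uses that a monotone kernel with almost no drift depends on its starting point in an almost Lipschitz way, a property familiar from Kellerer's work on Markov martingales [Kel72].

**Lemma 2.** *There is a number $L>0$, depending only on $P$ and $T$, such that every process $(Y_t)$ with signal at most $\eta$ satisfies the following.*

*(a) If $\eta\le1$, then $L\cdot\Pr[Y\text{ climbs}]\le5\ln(D)\,E[\zeta-\sigma]$.*

*(b) If $\eta\le\min\{\frac1{40},\frac1{32L}\}$, then $\Pr[Y\text{ climbs}]\le0.14$.*

*Proof.* **A scale with almost no drift.** Let $\kappa=1/(50T)$. For $p\ge\frac12$, define
$$e(p)=\sum_{t\ge0}(1-\kappa)^t\Pr[\tau>t],$$
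where the reflected chain starts in $p$. Put $N=e(\frac12)$, and let $e(p)=N$ for $p<\frac12$. The function $e$ is non-increasing and vanishes on $[\frac34,1]$. By Lemma 1(a) and $(1-\kappa)^t\ge1-\kappa t$,
$$16.5\,T\le\sum_{t=0}^{30T-1}\left(1-\frac{3t}{100T}\right)\le N\le\frac1\kappa=50T.\tag{2}$$

Let $g=N-e$. This function is non-decreasing, equals $0$ on $[0,\frac12]$, and equals $N$ on $[\frac34,1]$. We claim that
$$g(p)\le E_p[g(p')]\le g(p)+1\qquad\text{for all }p<\tfrac34.\tag{3}$$
For $\frac12\le p<\frac34$, we have $e(p)=1+(1-\kappa)E_p[e(p')]$. Hence $E_p[g(p')]-g(p)=1-\kappa E_p[e(p')]\in[0,1]$. For $p<\frac12$, monotonicity gives $0\le E_p[g(p')]\le E_{1/2}[g(p')]\le1$.

**The length.** For $0\le y<N$, define
$$G_p(y)=E_p[(g(p')-y)_+],\qquad R(y)=1+\sup\{G_q(y):q\in\mathcal P,\ g(q)\le y\}.$$
Thus $R(y)$ measures how far one step can overshoot the level $y$ from below. Since $\mathcal P$ is countable, $R$ is measurable. Put
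$$\ell(z)=\int_0^z\frac{dy}{R(y)},\qquad L=\ell(N).$$
From $1\le R\le1+N$ we get $0<L\le N$.

**Proof of (a).** Fix $p$ and let $h(q)=(\ell(g(q))-\ell(g(p)))_+$. For $g(p)\le y<N$, we have $R(y)\ge1+G_p(y)$. The Lipschitz function $G_p$ has derivative $-\Pr[g(p')>y]$ almost everywhere. Therefore
$$E_p[h(p')]=\int_{g(p)}^N\frac{\Pr[g(p')>y]}{R(y)}\,dy\le\int_{g(p)}^N\frac{-G_p'(y)}{1+G_p(y)}\,dy\le\ln(1+N).$$
By (1) and $N\le50D^2$, the positive part of each increment of $\ell(g(Y_t))$ between $\sigma$ and $\zeta$ has conditional expectation at most $2\ln(1+N)+ND^{-3}\le5\ln D$. If $Y$ climbs, these positive parts sum to at least $L$. Taking expectations proves (a).

**Proof of (b).** Fix $p<\frac34$, and let $a=g(p)$ and $v=G_p(a)$. Note that $a+v\le N$. We first show that
$$\int_a^N\frac{G_p(y)}{R(y)}\,dy\ge\frac{v-1}{8}.\tag{4}$$
This is trivial for $v<1$, so assume $v\ge1$. Let $a\le y<a+v$, and consider any $q$ with $g(q)\le y$. Then $q<\frac34$.

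If $q\le p$, monotonicity gives $G_q(y)\le G_p(y)\le v$. If $q>p$, we couple the successors so that $q'\ge p'$. Then
$$(g(q')-y)_+\le(g(p')-y)_++g(q')-g(p'),$$
and (3) yields $G_q(y)\le v+g(q)+1-a\le2v+1$. Hence $R(y)\le2v+2\le4v$. We also have $G_p(y)\ge v-(y-a)$. Integrating over $[a,a+v)$ gives at least $v/8$, which proves (4).

Now define $\psi(z)=\int_0^z(1-16\eta\,\ell(y))\,dy$. Since $\eta L\le\frac1{32}$, this function is concave on $[0,N]$ with $\frac12\le\psi'\le1$. For all $z\in[0,N]$,
$$\psi(z)-\psi(a)\le\psi'(a)(z-a)-16\eta\int_a^N\frac{(z-y)_+}{R(y)}\,dy.$$
For $z\ge a$ this is Taylor's formula, and for $z<a$ it follows from concavity.

Let $h(q)=\psi(g(q))-\psi(a)$. By (3) and (4),
$$E_p[h(p')]\le1-2\eta(v-1).$$
Moreover, again by (3),
$$E_p|h(p')|\le E_p|g(p')-a|=2v-(E_p[g(p')]-a)\le2v.$$
Every $Q$ that is $\eta$-close to $P(p,\cdot)$ therefore satisfies
$$E_Q[h]\le1-2\eta(v-1)+2\eta v+ND^{-3}=1+2\eta+o(1)\le1.1.$$

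On the event $Y_\sigma\le\frac12$, follow $\psi(g(Y_t))$ from time $\sigma$ until time $\zeta$ or until $Y_t\ge\frac34$, whichever comes first. This non-negative process starts in $0$, and its expected final value is at most $1.1T$. If $Y$ climbs, the final value is $\psi(N)\ge N/2\ge8.25T$ by (2). Markov's inequality proves (b). ∎

Next we show that a position has a small signal when many undecided positions have the same weight. The argument is essentially the analysis of binomial noise in differential privacy [DKM+06], which also suggested definition (1).

**Lemma 3.** *Let $m\le D$ satisfy $\eta:=100\sqrt{\lambda\ln(D)/m}\le1$. Consider one iteration on a linear function. Let $J$ be a set of $m$ positions of equal weight, at least $m/4$ of which have a frequency in $(\frac14,\frac34)$. Then for each $j\in J$ with current frequency $p_j$, the law of the next frequency is $\eta$-close to $P(p_j,\cdot)$.*

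*Proof.* At least $m/5$ positions in $J\setminus\{j\}$ have a frequency $p\in(\frac14,\frac34)$. We generate each bit at such a position in two stages. With probability $\frac12$ it is a fair coin, and otherwise it is a Bernoulli variable with mean $2p-\frac12$.

Let $M_i$ be the number of fair coins in individual $i$, and let $H_i$ be their sum. By a Chernoff bound, all $M_i$ are at least $m/20$, except with probability at most $\lambda e^{-m/80}\le D^{-4}$. We condition on which bits are fair coins and on the values of all other bits, including those at position $j$. Assume that all $M_i\ge m/20$.

The fitness of individual $i$ is now a constant plus $w_jZ_i$, where $Z_i=H_i+X_{i,j}$. If the weight of position $j$ alone were set to zero, the same expression would hold with $Z_i=H_i$. In both cases, the next frequency is the same randomized function of $Z=(Z_1,\dots,Z_\lambda)$. In the second case, its unconditional law is $P(p_j,\cdot)$. Let $\nu_1$ and $\nu_0$ be the conditional laws of $Z$ in the first and the second case. With $I=\{i:X_{i,j}=1\}$,
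$$\frac{\nu_1(Z)}{\nu_0(Z)}=\prod_{i\in I}\frac{Z_i}{M_i+1-Z_i}=\prod_{i\in I}\frac{1+u_i}{1-u_i},\qquad u_i=\frac{2Z_i-M_i-1}{M_i+1}.$$

Under either law, $(M_i+1)u_i$ is a sum of $M_i$ independent random signs, shifted by $+1$ or $-1$. Let $\xi=\sqrt{\ln(D)/m}$. The shifts contribute at most $20/m\le\xi$ to each $u_i$ and at most $20\lambda/m\le\sqrt\lambda\,\xi$ to their sum. By Hoeffding's inequality, under either law we have
$$|u_i|\le17\xi\ \text{ for all }i\in I\qquad\text{and}\qquad\Bigl|\sum_{i\in I}u_i\Bigr|\le17\sqrt\lambda\,\xi=0.17\eta,$$
except with probability at most $2(\lambda+1)\exp(-16^2\ln(D)/40)\le D^{-4}$.

For $|u|\le\frac12$, we have $|\ln\frac{1+u}{1-u}-2u|\le u^2$. On the event just described, the logarithm of the likelihood ratio thus has absolute value at most $0.34\eta+(0.17\eta)^2\le\eta/2$. Hence $|\nu_1(Z)-\nu_0(Z)|\le\eta\,\nu_0(Z)$ on this event.

Summing over $Z$ and removing the conditioning gives (1), since the exceptional events contribute at most $4D^{-4}\sup|h|$. ∎

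We now define the hard functions. For an integer $m$ with $100\ln D\le m\le D$, choose $B=\lfloor D/m\rfloor$ disjoint *blocks* $J_1,\dots,J_B$ of $m$ positions each, and let
$$f_m(X)=\sum_{b=1}^B(m+1)^{B-b}\sum_{j\in J_b}X_j.$$
This function compares the block sums lexicographically, and $f_D$ is OneMax. For smaller $m$, it enforces a blockwise form of the domino convergence studied in [Wit18].

Let $k=\lceil25\ln D\rceil$. At time $t$, that is, after $t$ iterations, we call a block

* *alive* if at least $m/4$ of its frequencies have never left $(\frac14,\frac34)$,
* *exposed* if fewer than $k$ earlier blocks are alive, and
* *active* if it is alive and exposed.

A block that is not alive never becomes alive again, and an exposed block stays exposed. At most $k$ blocks are active at any time.

In the *truncated run* on $f_m$, iteration $t+1$ gives weight zero to all blocks that are not exposed at time $t$. For a given block, let $\sigma$ be the first time it is exposed, and let $\zeta$ be the first time from $\sigma$ on at which it is not alive. We cap both times at $T$. The block is active whenever $\sigma\le t<\zeta$.

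**Lemma 4.** *In the truncated run on $f_m$, some block satisfies $E[\zeta-\sigma]\le kT/B$ and contains a position whose frequency climbs with probability at least $0.15$.*

*Proof.* We first compare the truncated run with the true one. If all blocks are exposed, the two fitness functions agree. Otherwise $k$ active blocks precede all unexposed blocks. The two functions then order a pair of individuals in the same way unless the pair has equal sums in all active blocks.

An alive block contains a frequency in $(\frac14,\frac34)$, so two individuals have equal sums in it with probability at most $\frac34$. These events are independent for different blocks. The two runs can therefore be coupled to agree for $T$ iterations, except with probability at most $T\lambda^2(3/4)^k\le D^{-1}$. By (S1), the truncated run samples a maximum of $f_m$ within $T$ iterations with probability at least $0.9-o(1)$.

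The values $\zeta-\sigma$ of all blocks sum to at most $kT$. Fix a block with $E[\zeta-\sigma]\le kT/B$. While it is alive, each sample is optimal with probability at most $(3/4)^{m/4}\le D^{-7}$. Since $\lambda T\le D^4$, with probability at least $0.9-o(1)$ the block is not alive at time $T$, and hence not at time $\zeta$. In this case, more than $\frac34m$ of its frequencies have left $(\frac14,\frac34)$ by time $\zeta$. By averaging, some fixed position $j$ of the block does so with probability at least $0.675-o(1)$.

If this frequency leaves the interval by time $\zeta$ without climbing, one of the following events occurs.

1. It reaches $[0,\frac14]$ by time $T$.
2. It reaches $[\frac34,1]$ by time $\sigma$.
3. It is larger than $\frac12$ at time $\sigma$.

The weight of $j$ is never negative, so the first event has probability at most $0.01$ by Lemma 1(b).

In the first $\sigma$ iterations, the ranking depends only on the earlier blocks and the tie-breaking. The history of these blocks also determines $\sigma$. Conditional on this history up to time $\sigma$, the sequence $(p_j^t)_{t\le\sigma}$ is thus a neutral chain run for a fixed number of steps. The second event therefore has probability at most $0.01$ by Lemma 1(b). The third has probability at most $\frac12$ by symmetry.

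Hence the frequency climbs with probability at least $0.675-0.52-o(1)\ge0.15$. ∎

Three choices of the block size now give the lower bound.

**Theorem 5.** *If an order-preserving EDA with sample size $\lambda\le D^2$ is safe with budget $T$, then*
$$T=\Omega\left(\frac{D}{\log^2D}+\frac{(D/\lambda)^{3/2}}{\log^{7/2}D}\right).$$
*For every sample size, a safe order-preserving EDA satisfies $\lambda T=\Omega(D^{4/3}/\log^3D)$. The implicit constants are absolute.*

*Proof.* We may assume $T\le D^2$. First apply Lemma 4 with $m=\lceil100\ln D\rceil$. Climbing requires $\zeta-\sigma\ge1$, so $kT/B\ge0.15$ and $T=\Omega(D/\log^2D)$. This proves the first claim when $\lambda\ge D^{1/3}$. Assume now that $\lambda<D^{1/3}$.

Take $m=D$. By Lemma 3, the frequency provided by Lemma 4 has signal at most $\eta=100\sqrt{\lambda\ln(D)/D}\le\frac1{40}$. It climbs with probability at least $0.15$, so Lemma 2(b) forces
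$$L>\frac1{32\eta}=\Omega\left(\sqrt{\frac{D}{\lambda\log D}}\right).$$

Finally, take $m=\lceil10^4\lambda\ln D\rceil$. By Lemma 3, the frequency provided by Lemma 4 now has signal at most $1$. Lemma 2(a) gives $0.15L\le5\ln(D)\,kT/B$. Since $B=\Omega(D/(\lambda\log D))$, we obtain
$$T=\Omega\left(\frac{BL}{\log^2D}\right)=\Omega\left(\frac{(D/\lambda)^{3/2}}{\log^{7/2}D}\right).$$

The bound on $\lambda T$ is trivial for $\lambda>D^2$. Otherwise, a weighted geometric mean of the two bounds on $T$ gives
$$\lambda T=\Omega\left(\left(\frac{\lambda D}{\log^2D}\right)^{1/3}\left(\frac{D^{3/2}}{\sqrt\lambda\,\log^{7/2}D}\right)^{2/3}\right)=\Omega\left(\frac{D^{4/3}}{\log^3D}\right).\qquad∎$$

For comparison, we record what Lemma 4 gives for the classic algorithms. For the cGA, sharper bounds on particular functions are in [Wit18, FKLS24].

**Corollary 6.** *If the cGA with frequencies on a grid of width $1/K$, the UMDA, or PBIL is safe with budget $T$, then $\lambda T=\Omega(D^2/\log^4D)$.*

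*Proof.* We may assume $\lambda T\le D^2$. Let $s=1/K$ for the cGA and $s=\rho$ for PBIL, where $\rho=1$ gives the UMDA. A frequency changes by at most $s$ per iteration, so climbing requires $\zeta-\sigma\ge1/(4s)$. Lemma 4 with $m=\lceil100\ln D\rceil$ yields $sT=\Omega(D/\log^2D)$.

By [DZ20], $E[T_0]$ is $O(K^2)$ for the cGA and $O(\mu/\rho^2)$ for PBIL. Both are $O(\lambda/s^2)$. Hence (S2) gives $\lambda=\Omega(s^2T)$, and so $\lambda T=\Omega((sT)^2)$. ∎

## 5 Upper Bounds on the Budget

We now construct a balanced order-preserving rule that matches Theorem 5 up to polylogarithmic factors. Near $\frac12$, a frequency stakes a small fraction of its distance from $\frac12$ on the outcome of a vote. When a single vote is overwhelming, it takes the largest balanced step instead. The first mechanism is a martingale counterpart of Page's CUSUM test [Pag54]. Combining such a test with a single-sample test is the idea of the Shewhart–CUSUM scheme [Luc82].

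Fix a constant $\alpha\ge6$, on which the implicit constants in this section may depend. Let $r$ be the largest odd integer not exceeding $\min\{\lambda/2,D\}$, and set
$$\varepsilon=D^{-\alpha},\qquad\theta=\sqrt{2r\ln(1/\varepsilon)},\qquad\beta=\frac1{600}\sqrt{\frac{r}{D\ln D}}.$$
For a frequency $p=\frac12+x$, define the large and the small step size by
$$d_{\max}(p)=\min\{p,1-p\},\qquad d(p)=\min\bigl\{d_{\max}(p),\ \max\{\beta\varepsilon,\ \beta|x|,\ |x|-\tfrac14\}\bigr\}.$$

**The betting EDA** computes $\varphi(p,c)$ as follows.

1. Choose $r$ disjoint pairs of ranks uniformly at random.
2. A pair votes $+1$ if its better individual has a one and its worse individual has a zero. It votes $-1$ in the opposite case. If the two bits agree, it votes with a fair random sign.
3. Let $S$ be the sum of the votes, an odd number. Return $p+\operatorname{sgn}(S)\,d(p)$ if $|S|<\theta$, and $p+\operatorname{sgn}(S)\,d_{\max}(p)$ otherwise.

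We let $\mathcal P$ be the set of values reachable from $\frac12$. The rule is symmetric, and the frequencies $0$ and $1$ are absorbing.

**Lemma 7.** *Given the current frequencies, the $r$ votes of a position are independent and have a common mean $\delta$. If the position is neutral, then $\delta=0$. If it weakly prefers a one, then $\delta\ge0$,*
$$\Pr[S\le r\delta-\theta]\le\varepsilon,\qquad\text{and}\qquad E[\operatorname{sgn}S]\ge\tfrac13\min\{1,\sqrt r\,\delta\}.$$

*Proof.* Implement the tie-breaking by giving the individuals independent continuous labels. Choosing random ranks is then equivalent to choosing random indices independently of the labeled sample. Hence the pairs are independent and identically distributed.

Suppose the position is the first one and has frequency $p$. Let $U,U'$ be independent samples of the other bits. Then
$$\delta=2p(1-p)\,E[\operatorname{sgn}(f(1,U)-f(0,U'))].\tag{5}$$
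Replacing $f(1,U)$ by $f(0,U)$ makes the expectation zero. This proves the claims on the sign of $\delta$. The tail bound is Hoeffding's inequality.

Write $r=2n+1$. The derivative of $E[\operatorname{sgn}S]$ with respect to $\delta$ is
$$r\binom{2n}{n}4^{-n}(1-\delta^2)^n\ge0.$$
We have $\binom{2n}{n}4^{-n}\ge1/\sqrt{2r}$, and $(1-\delta^2)^n\ge\frac12$ for $0\le\delta\le1/\sqrt r$. The derivative is thus at least $\sqrt r/3$ in this range. Integrating from $\delta=0$ gives the last claim. ∎

**Lemma 8.** *The betting EDA is balanced and order-preserving. For all integers $t\ge0$, it satisfies $\Pr[T_0\le t]\le8\varepsilon t$.*

*Proof.* For a neutral position, $S$ is a sum of $r$ fair signs, whatever the frequency is. The rule is therefore balanced. For a position that weakly prefers a one, $S$ dominates this sum. The new frequency is non-decreasing in $S$ because $d\le d_{\max}$. It is non-decreasing in $p$ because $d$ and $d_{\max}$ are $1$-Lipschitz. Hence the EDA is order-preserving.

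Consider a neutral frequency $p=\frac12+x$, and suppose first that the small step is always taken. If $|x|\ge\varepsilon$, then $d(p)\le|x|$, so the expectation of $|x|$ does not change. If $|x|<\varepsilon$, then $|x|$ grows by at most $\varepsilon$. The true rule takes the large step with probability at most $2\varepsilon$, and this alters the new value of $|x|$ by at most $\frac12$.

Thus $|x|$ grows by at most $2\varepsilon$ per iteration in expectation. Its expected value at time $\min\{t,T_0\}$ is at most $2\varepsilon t$, and Markov's inequality gives the claim. ∎

By symmetry, it suffices to treat linear functions with non-negative weights. We call a position *open* if its weight is positive and its frequency is below $1$. The run *fails* when a position of positive weight has a frequency of at most $\frac14$. For $1\le k\le D$, let
$$\delta_k=\frac1{50\sqrt{k\ln D}},\qquad\gamma_k=\tfrac13\min\{1,\sqrt r\,\delta_k\}.$$
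Note that $\gamma_k\ge\gamma_D=4\beta$.

**Lemma 9.** *Suppose that some position is open. From the current state, one can select a number $k\ge1$ and $k$ open positions with the following property. In every future iteration in which a selected position has a frequency in $(\frac14,\frac78)$, its votes have mean at least $\delta_k$.*

*Proof.* Let $w_{(1)}\ge w_{(2)}\ge\dots$ be the weights of the open positions, and let $W^2$ be the sum of their squares. Since $\sum_{k\le D}1/k<4\ln D$, some $k$ satisfies $w_{(k)}^2\ge W^2/(4k\ln D)$. We select the $k$ heaviest open positions.

Let $j$ be selected, and consider any future iteration. Let $A,A'$ be the contributions of the other positions to the fitness of two independent samples. The set of open positions never grows, so $\operatorname{Var}[A]\le W^2/4$. By Chebyshev's inequality, $\Pr[|A-E[A]|<W]\ge\frac34$.

Cover this range by at most $3W/w_j$ disjoint half-open intervals of length $w_j$. By the Cauchy–Schwarz inequality, $A$ and $A'$ fall into the same interval with probability at least $(\frac34)^2w_j/(3W)$. Since $A-A'$ is symmetric,
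$$E[\operatorname{sgn}(w_j+A-A')]\ge\Pr[|A-A'|<w_j]\ge\frac{3w_j}{16W}.$$
For $p\in(\frac14,\frac78)$ we have $p(1-p)\ge\frac7{64}$. Now (5) gives $\delta\ge w_j/(25W)\ge\delta_k$. ∎

**Lemma 10.** *Let $j$ be one of the $k$ positions selected in Lemma 9. From the current and from every later state, the expected time until its frequency is $1$ or the run fails is at most $t_k$, where*
$$t_k=\begin{cases}O(1)&\text{if }r\delta_k\ge2\theta,\\ O(\log(D)/(\beta\gamma_k))&\text{otherwise.}\end{cases}$$

*Proof.* Let $p=\frac12+x\in(\frac14,1)$ be the frequency of $j$. If $p\ge\frac78$, then $d(p)=d_{\max}(p)=1-p$. In this case the next frequency is $1$ with probability at least $\frac12$.

Suppose that $r\delta_k\ge2\theta$. For $p<\frac78$, Lemmas 7 and 9 show that $S\ge\theta$ with probability at least $1-\varepsilon$. The frequency then becomes $\min\{2p,1\}$. Any two consecutive iterations therefore lead to the frequency $1$ with probability at least $\frac13$, which proves the first bound.

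For the second bound, define
$$\Phi(x)=\int_0^x\frac{dy}{\min\{\frac18,\max\{\varepsilon,|y|\}\}},\qquad V(p)=\Phi(\tfrac12)-\Phi(p-\tfrac12)+\mathbf 1_{p<1}.$$
The potential $V$ is decreasing, vanishes at $1$, and is $O(\log D)$ on $[0,1]$. We first estimate its expected decrease when the small step $d=d(p)$ is always taken. For $p<\frac78$, Lemmas 7 and 9 give $E[\operatorname{sgn}S]\ge\gamma_k$.

* Let $|x|<\frac14$, and put $u=\max\{\varepsilon,|x|\}$. Then $d=\beta u$ and $\Phi'(x)\ge1/u$. On $[x-d,x+d]$, the derivative $\Phi'$ is Lipschitz with constant $4/u^2$. Hence $\Phi(x\pm d)\ge\Phi(x)\pm d\,\Phi'(x)-2\beta^2$. The expected decrease of $V$ is at least $\beta\gamma_k-2\beta^2\ge\beta\gamma_k/2$.
* Let $\frac14\le x<\frac38$. Then $d\ge\beta/4$ and $x-d\ge\frac18$. Since $\Phi$ has slope $8$ on $[\frac18,\frac12]$, the expected decrease is at least $2\beta\gamma_k$.
* Let $\frac38\le x<\frac12$. Both possible outcomes lie in this linear part of $\Phi$, so $\Phi$ does not decrease in expectation. The indicator in $V$ drops with probability at least $\frac12$. The expected decrease is at least $\frac12$.

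Under the true rule, a large upward step only decreases $V$ further. A large downward step has probability at most $\varepsilon$ and thus costs $O(\varepsilon\log D)$ in expectation. This is less than $\beta^2\le\beta\gamma_k/4$.

The expected decrease of $V$ is consequently at least $\beta\gamma_k/4$ until the frequency is $1$ or the run fails. The additive drift theorem [HY01] bounds the expected time by $4V(0)/(\beta\gamma_k)$. ∎

**Theorem 11.** *For every constant $\alpha\ge6$ and every $\lambda\ge2$, the betting EDA is balanced, order-preserving, and safe with a budget*
$$T=O\left(D+(D/\lambda)^{3/2}\log^{9/2}D\right).$$
*Its drift time satisfies $E[T_0]=\Omega(D^\alpha)$. For $\lambda=\lceil D^{1/3}\ln^3D\rceil$, the number of evaluations is $\lambda T=O(D^{4/3}\log^3D)$.*

*Proof.* We divide the run into phases. At the start of a phase, we select $k$ positions by Lemma 9. The phase ends when all of them have frequency $1$. We stop when no position is open or when the run fails.

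By Lemma 10 and Markov's inequality, in any $\lceil2t_k\rceil$ iterations a given selected position is finished, or the run fails, with conditional probability at least $\frac12$. A phase thus lasts more than $i\lceil2t_k\rceil$ iterations with probability at most $k2^{-i}$. Its expected length is $O(t_k\log(2k))$.

If $r\delta_k\ge2\theta$, this length is $O(k)$. Otherwise $k=\Omega(r/\log^2D)$, and therefore
$$\frac1{k\gamma_k}=3\max\left\{\frac1k,\ 50\sqrt{\frac{\ln D}{rk}}\right\}=O\left(\frac{\log^2D}{r}\right).$$
The expected length of the phase divided by $k$ is then
$$O\left(\frac{\log^2D}{\beta k\gamma_k}\right)=O\left(\frac{\sqrt D\,\log^{9/2}D}{r^{3/2}}\right).$$

Different phases select disjoint sets of positions, so their values of $k$ sum to at most $D$. Since $r=\Omega(\min\{\lambda,D\})$, the expected time until we stop is at most some
$$T_1=O\left(D+(D/\lambda)^{3/2}\log^{9/2}D\right).$$

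Let $T=\lceil20T_1\rceil+1$. With probability at least $0.95$, we stop within $T-1$ iterations. By Lemma 8 and the coupling with the neutral chain, the run fails in this time with probability at most $8\varepsilon TD=o(1)$. If we stop without failure, all samples of the next iteration are optimal. This proves (S1).

Lemma 8 also gives $E[T_0]=\Omega(1/\varepsilon)$, which implies (S2). For the stated value of $\lambda$, we have $T=O(D)$. ∎

## 6 Dropping the Domination Property

Theorem 5 fails for general local EDAs, because a frequency can store a whole history in its digits. The following rule uses this to imitate the significance test of the sig-cGA [DK20]. Lemma 9 lets us analyze it on all linear functions.

**Theorem 12.** *There is a local EDA with $\lambda=2$ that is safe with a budget $T=O(D\log^2D)$.*

*Proof.* In each iteration, a position receives one vote as in Section 5. After the votes $s_1,\dots,s_t$, an undecided position has the frequency
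$$\frac12+\frac14\sum_{i=1}^ts_i3^{-i}\in\left(\tfrac38,\tfrac58\right).$$
Finite balanced ternary expansions are unique, so the frequency determines all previous votes.

Let $\varepsilon=D^{-6}$ and $\theta_u=\sqrt{2u\ln(1/\varepsilon)}$. The position is decided as soon as, for some $u$, its last $u$ votes have a sum of absolute value at least $\theta_u$. For the smallest such $u$, its frequency is set to $1$ if the sum is positive and to $0$ otherwise. It then stays there. This is a symmetric local rule.

If a position weakly prefers a one, its votes have non-negative conditional means. By the Azuma–Hoeffding inequality, a fixed window of $u$ votes has sum at most $-\theta_u$ with probability at most $\varepsilon$. The first $t$ iterations contain at most $t^2$ windows. For a neutral position, this and symmetry give $\Pr[T_0\le t]\le2t^2\varepsilon$, so $E[T_0]=\Omega(D^3)$. On a linear function with non-negative weights, the run fails within $t$ iterations with probability at most $Dt^2\varepsilon$.

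The proof of Lemma 9 uses only (5) and the fact that $1$ is absorbing, so we can use the same phases as before. For a phase with $k$ positions, let
$$u=\lceil8\ln(1/\varepsilon)/\delta_k^2\rceil=O(k\log^2D).$$
A selected position has votes of conditional mean at least $\delta_k$ while it is undecided. For the analysis, we count its later votes as $+1$. With probability at least $1-\varepsilon$, its first $u$ votes in the phase sum to at least $u\delta_k-\theta_u\ge\theta_u$. In that case, it is decided within these $u$ iterations.

Each position is selected at most once. With probability $1-o(1)$, the phases therefore take $O(D\log^2D)$ iterations in total and the run does not fail. This gives (S1), and (S2) follows from $E[T_0]=\Omega(D^3)$. ∎

## 7 Discussion

For the classic EDAs, avoiding genetic drift as recommended in [DZ20] costs a nearly quadratic number of evaluations on linear functions. Among local EDAs that satisfy the domination lemma, the exponent can be lowered to $\frac32$ with two samples per iteration and to $\frac43$ with the best sample size. Neither exponent can be lowered further.

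Genetic drift is often attributed to the martingale property of neutral frequencies. In our setting, this property costs at most a polylogarithmic factor, since a balanced rule matches a lower bound that also holds for unbalanced ones. Order preservation, in contrast, costs a factor of at least $D^{1/3-o(1)}$.

Doerr and Krejca [DK20] argued that EDAs should use information from earlier iterations to cope with genetic drift. Theorems 5 and 12 give a precise version of this view. A single order-preserving statistic that is sensitive enough for OneMax must react slowly to much stronger signals, unless they are visible within one iteration. Larger samples make more signals visible in this way, but they are wasted when only a few positions matter at a time. The two effects balance at $\lambda=D^{1/3+o(1)}$.

Our lower bound does not cover rules that read fitness values, an iteration counter, or other positions. It also does not cover algorithms that tolerate genetic drift, which can be much faster than their cautious counterparts [FKLS24]. The constants of the betting EDA were chosen for the proof, and we make no claim about its performance at practical problem sizes. The polylogarithmic gap between Theorems 5 and 11 remains open.
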